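# Locally Minimax Constraint Violation in Bandits with Guaranteed Revenue per Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which every arm is promised a minimum expected revenue and violations are counted round by round. The SPOC algorithm of Baudry et al. (2024) has bounded violation when the feasibility gap $\rho_\lambda$ is positive, but its bound diverges as soon as one promise is small. We replace its switch between pessimism and optimism by a single price that sets the confidence level of every arm. The resulting algorithm is anytime and has no tuning parameter. For means $\mu_k\le1$, its violation is $\mathcal O\big(\rho_\lambda^{-1}\sum_k\mu_k^{-1}\wedge\sqrt{KT}\big)$, with no logarithmic factor and no dependence on the smallest promise, and it keeps the excess-regret guarantee of SPOC. We also prove a finer problem-dependent bound and a finite-time local minimax lower bound. When no single arm dominates the uncertainty, they match for every gap and horizon, up to constant factors and an additive term that depends on neither. When one arm dominates, we show that no single policy attains the lower bound everywhere.

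## 1 INTRODUCTION

### 1.1 Preliminaries

In a Multi-Armed Bandit, a learner repeatedly picks one of several arms and observes only the reward of that arm (Lattimore and Szepesvári, 2020). We consider the variant of Sinha (2023) and Baudry et al. (2024), where each arm must also earn a prescribed revenue.

**Motivation** A platform that promises revenue to its providers must learn how much exposure each of them needs. It can protect a provider against estimation error by granting extra exposure, but spare exposure is limited and its amount is unknown. Providers also differ widely in size, and one very small contract should not degrade the service given to all the others. We ask how the spare exposure should be divided, and how much violation is unavoidable.

**Setting and notation** There are $K$ arms. Arm $k$ has i.i.d. 1-sub-Gaussian rewards with unknown mean $\mu_k$, gap $\Delta_k=\max_j\mu_j-\mu_k$, and a known revenue level $\lambda_k\ge0$. At round $t$, a policy maps the history $\mathcal H_{t-1}$ to probabilities $(p_{k,t})_{k\in[K]}$, from which the arm $A_t$ is drawn. Let $N_k(t)$ be the number of pulls of arm $k$ up to round $t$, and $\bar\mu_{k,n}$ the average of its first $n$ rewards.

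We write $\mathcal K=\{k:\lambda_k>0\}$, $K_0=|\mathcal K|\ge1$ and $\Lambda=\sum_k\lambda_k$. We assume $\mu_k>0$ on $\mathcal K$. The *share* of arm $k$ is $p_k^\star=\lambda_k/\mu_k$, with $p_k^\star=0$ outside $\mathcal K$. We use $\wedge$ and $\vee$ for minimum and maximum, and $\log_+x=\log(x\vee1)$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Definition 1** (Feasibility gap). *The feasibility gap is $\rho_\lambda=1-\sum_kp_k^\star$. The problem is feasible if $\rho_\lambda\ge0$.*

All problems below are feasible. In particular, $\Lambda\le\max_k\mu_k$.

**Evaluation** We use the per-round criteria of Baudry et al. (2024), under which a surplus in one round does not offset a deficit in another.

**Definition 2.** *The excess regret and the constraint violation are*
$$\mathcal R_T=\sum_k\Delta_k\,\mathbb E\sum_{t=1}^T(p_{k,t}-p_k^\star)_+,\qquad \mathcal V_T=\sum_k\mu_k\,\mathbb E\sum_{t=1}^T(p_k^\star-p_{k,t})_+ .$$

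### 1.2 Comparison with the Literature

The closest result is Theorem 2 of Baudry et al. (2024). Their algorithm SPOC computes shares from lower confidence bounds if these shares sum to at most one, and from upper confidence bounds otherwise. Up to additive terms that do not involve $\rho_\lambda$, it satisfies
$$\mathcal V_T=\mathcal O\left(\frac{\sqrt{\log(\rho_\lambda^{-2}\vee e)}}{\rho_\lambda}\sqrt{KD_{\lambda,\mu}}\right),\qquad D_{\lambda,\mu}=\max_{j\in\mathcal K}\frac{\log(e\vee(\lambda_j\mu_j)^{-1})}{\lambda_j\mu_j}.\tag{1}$$
Its other guarantees are listed in Table 1. The authors point out that one small $\lambda_j$ can make (1) vacuous. They suggest switching arms individually, and leave the improvement of $D_{\lambda,\mu}$ open. Their lower bounds concern the $\sqrt T$ cost of favoring one criterion over the other, and do not address the size of (1).

Ben Yahmed et al. (2026) extend the switching approach to revenues aggregated over contexts. They obtain polylogarithmic violation under strict feasibility and non-degeneracy. For general constraints, Ben Yahmed (2026) obtains logarithmic regret with $\widetilde{\mathcal O}(\sqrt T)$ violation. Earlier work on covering constraints (Agrawal and Devanur, 2019; Slivkins et al., 2023; Sinha, 2023) gives violation bounds that grow polynomially in $T$. To our knowledge, (1) is still the best horizon-free bound for the present problem.

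Several of our ingredients come from earlier work. The split into a target allocation and a base bandit is due to Baudry et al. (2024), whose problem-independent analysis also sums over sample sizes rather than rounds. Setting safety margins through one Lagrange multiplier is the classical solution of the capacitated newsvendor problem (Hadley and Whitin, 1963). Removing logarithms by adapting the confidence level is familiar from MOSS (Audibert and Bubeck, 2009). Paired perturbations, and complexities that omit their largest coordinate, appear in identity testing (Paninski, 2008; Valiant and Valiant, 2017).

### 1.3 Outline and Contributions

Section 2 introduces *Market-clearing Pessimistic-Optimistic Covering* (MPOC). Theorem 1 bounds its violation by an explicit complexity $\Psi_T$. This improves each violation bound of SPOC and removes $D_{\lambda,\mu}$, while preserving the regret guarantee.

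Theorem 2 is a lower bound that holds around every feasible problem, for every horizon and every policy. It differs from $\Psi_T$ only by omitting the largest term of a sum. It follows that MPOC is locally minimax optimal on balanced problems (Corollary 2), and that the minimax violation is of order $\frac K{m\rho}\wedge\sqrt{KT}$ for means in $[m,1]$ and small gap $\rho$ (Corollary 3). Theorem 3 shows that no policy can drop the largest term on all problems.

**Table 1:** Leading terms, for means at most one.

| | SPOC | MPOC |
|---|---|---|
| $\mathcal V_T$, $\rho_\lambda>0$ | $\rho_\lambda^{-1}\sqrt{KD_{\lambda,\mu}\log(e/\rho_\lambda)}$ | $\rho_\lambda^{-1}\big(\sum_k\sqrt{p_k^\star/\mu_k}\big)^2$ |
| $\mathcal V_T$, $\rho_\lambda\ge0$ | $\sum_k\sqrt{p_k^\star T\log T}$ | $\sum_k\sqrt{p_k^\star T}$ |
| $\mathcal V_T$, problem-independent | $K\sqrt{T\log T}$ | $\sqrt{KT}$ |
| $\mathcal R_T$ | $\sum_k\frac{\Delta_k}{\mu_k}\sqrt{p_k^\star T\log T}$ | $\sum_k\frac{\Delta_k}{\mu_k}\sqrt{p_k^\star T\log T}$ |

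## 2 ALGORITHM

At each round, MPOC reserves a probability $q_{k,t}$ for each arm and gives the remainder to a base bandit.

**Base bandit** We use UCB (Auer et al., 2002). It proposes an arm $k_t$ maximizing $\bar\mu_{k,n}+\sqrt{6\log(t)/n}$, where $n=N_k(t-1)$. The index is infinite if $n=0$.

**Target allocation** Withholding a unit of probability from arm $k$ costs up to $\mu_k$ in revenue. If probability has price $\theta$, the risk of under-serving arm $k$ should therefore depend on $\theta/\mu_k$. Since $\mu_k$ is unknown, we test each candidate mean $x$ at a level that depends on $x$ itself. For $n\ge1$ and $\theta\ge0$, define
$$I_{k,n}(\theta)=\min\left\{x\ge\eta:\ x+\sqrt{\frac{8\log(x/\eta)}n}\ge\bar\mu_{k,n}\right\},\qquad\eta=\theta\vee n^{-1/2}.\tag{2}$$
At price $\theta$, arm $k$ demands the probability $\lambda_k/I_{k,n}(\theta)$.

At price zero, (2) is a truncated lower confidence bound. Margins shrink as the price rises, and arms whose mean is below the price give up part of their share. The floor $n^{-1/2}$ limits the pessimism, and hence the regret.

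> **Algorithm 1** Market-clearing Pessimistic-Optimistic Covering (MPOC)
>
> **Input:** $\lambda_1,\dots,\lambda_K$
>
> **Init:** pull each arm of $\mathcal K$ once.
>
> **for** $t>K_0$ **do**
> 1. Let $\theta_t$ be the smallest $\theta\ge0$ such that $\sum_{k\in\mathcal K}\lambda_k/I_{k,N_k(t-1)}(\theta)\le1$.
> 2. Set $q_{k,t}=\lambda_k/I_{k,N_k(t-1)}(\theta_t)$ for $k\in\mathcal K$, and $q_{k,t}=0$ otherwise.
> 3. Draw $A_t$ from $p_{k,t}=q_{k,t}+\mathbb I(k_t=k)\big(1-\sum_jq_{j,t}\big)$.

The index is continuous and nondecreasing in $\theta$, and is at least $\theta$ (Lemma 1). Hence $\theta_t\in[0,\Lambda]$ exists and can be found by bisection. Moreover,
$$\theta_t>0\ \Longrightarrow\ \textstyle\sum_kq_{k,t}=1.\tag{3}$$

## 3 THEORETICAL RESULTS

### 3.1 Auxiliary Quantities

For a level $u>0$, consider the arms whose mean exceeds $u$, and the probability left once they are served:
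$$\mathcal K(u)=\{k\in\mathcal K:\mu_k>u\},\qquad\rho(u)=1-\sum_{k\in\mathcal K(u)}p_k^\star\ \ge\rho_\lambda .$$
For $k\in\mathcal K(u)$, let
$$L_k(u)=\log\frac{e\mu_k}u,\qquad w_k(u)=\frac{\sqrt{p_k^\star L_k(u)}}{\mu_k},$$
and set both to zero for the other arms. Informally, $w_k(u)/\sqrt t$ is the margin that arm $k$ needs at round $t$ and price $u$. Put
$$S(u)=\sum_kw_k(u),\qquad S^-(u)=S(u)-\max_kw_k(u).$$

**Definition 3** (Complexity). *Let*
$$\Psi_T=\int_0^\infty\left(\frac{S(u)^2}{\rho(u)}\wedge S(u)\sqrt T\right)du,\qquad B=\sum_{k\in\mathcal K}\Big(\frac1{\mu_k}+\Lambda\Big),$$
*where a ratio with zero denominator is $+\infty$. Define $\Psi_T^-$ as $\Psi_T$, with $S^-$ in place of $S$.*

We also write $b(u)=\sum_{k\in\mathcal K(u)}L_k(u)/\mu_k^2$. We have $\int L_k=2\mu_k$, and thus $\int\sqrt{L_k}\le\sqrt2\mu_k$ by Cauchy–Schwarz. Consequently,
$$\int w_k^2=\frac{2p_k^\star}{\mu_k},\qquad\int w_k\le\sqrt{2p_k^\star},\qquad\int b=\sum_{k\in\mathcal K}\frac2{\mu_k}.\tag{4}$$

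### 3.2 Upper Bounds on $\mathcal V_T$ and $\mathcal R_T$

**Theorem 1** (Upper bounds for MPOC). *On every feasible problem and for every $T\ge1$, MPOC satisfies*
$$\mathcal V_T\le C(\Psi_T+B)\qquad\text{and}\qquad\mathcal V_T\le(C+\Lambda)\sqrt{K_0T},$$
*as well as*
$$\mathcal R_T\le C\sum_{k\in\mathcal K}\Delta_k\left(\frac{\sqrt{p_k^\star T\log(e+\lambda_k\mu_kT)}}{\mu_k}+\frac1{\mu_k^2}\right)+\sum_{k:\Delta_k>0}\Delta_k\left[\Big(\frac{24\log T}{\Delta_k^2}+6\Big)\wedge T\right].$$

The proof is in Appendix B.1. It needs no lower bound on the sample sizes, which is the step through which $D_{\lambda,\mu}$ enters the analysis of SPOC.

Using $\rho(u)\ge\rho_\lambda$, Minkowski's inequality and (4), we obtain simpler bounds.

**Corollary 1.** *MPOC satisfies*
$$\mathcal V_T\le C\left[\frac1{\rho_\lambda}\Big(\sum_{k\in\mathcal K}\sqrt{p_k^\star/\mu_k}\Big)^2\wedge\sum_{k\in\mathcal K}\sqrt{p_k^\star T}\right]+CB .$$

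**Comparison of the violation** Two applications of Cauchy–Schwarz give
$$\Big(\sum_{k\in\mathcal K}\sqrt{p_k^\star/\mu_k}\Big)^2\le\sum_{k\in\mathcal K}\frac1{\mu_k}=\sum_{k\in\mathcal K}\frac{\sqrt{p_k^\star}}{\sqrt{\lambda_k\mu_k}}\le\sqrt{KD_{\lambda,\mu}} .$$
The rest of $B$ is $K_0\Lambda\le K\max_k\mu_k$, which is also among the additive terms behind (1) (Baudry et al., 2024, Eq. (16)). So Corollary 1 is never worse than (1), up to a universal constant. It can be better by an arbitrarily large factor (Section 4).

**Comparison of the regret** Suppose the means are at most one and $T\ge2$. Our leading term is then of at most the same order as that of SPOC. Our term $\mu_k^{-2}$ replaces one of order at least $(p_k^\star\mu_k^3)^{-1}$.

For $k\in\mathcal K$, Baudry et al. (2024) also bound the pulls of the base bandit by a constant of order $\log\big(3\vee(p_k^\star\Delta_k^2)^{-1}\big)/(p_k^\star\Delta_k^2)$. Our bound implies this version too, because
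$$\frac{\log T}{\Delta_k^2}\le2\sqrt{p_k^\star T}+\frac2{\Delta_k^2}\log\frac1{p_k^\star\Delta_k^2},$$
and the first summand is absorbed by the leading term.

### 3.3 Lower Bounds

A policy designed for one problem can have zero violation on it, so we consider a neighborhood. Given a feasible $(\lambda,\mu)$, let
$$\mathcal P=\Big\{x\in\mathbb R^{\mathcal K}:\ |x_k-p_k^\star|\le p_k^\star/2\ \text{ for all }k,\quad\sum_kx_k=\sum_kp_k^\star\Big\}.$$
We identify $x\in\mathcal P$ with the unit-variance Gaussian bandit whose means are $\lambda_k/x_k$ on $\mathcal K$ and $\mu_k$ elsewhere. All these problems have the same revenue levels and exactly the same feasibility gap. On $\mathcal K$, their means lie in $[2\mu_k/3,2\mu_k]$.

**Theorem 2** (Local lower bound). *For every feasible $(\lambda,\mu)$, every $T\ge1$ and every policy $\pi$, which may depend on $(\lambda,\mu,T)$,*
$$\sup_{x\in\mathcal P}\mathcal V_T^\pi(x)\ge c\,\Psi_T^--B .$$

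The proof is in Appendix B.2. It assumes nothing about the regret of $\pi$.

For $\kappa\ge1$, call a problem *$\kappa$-balanced* if every $k\in\mathcal K$ has some $j\in\mathcal K\setminus\{k\}$ with
$$\mu_j\ge\frac{\mu_k}\kappa\qquad\text{and}\qquad\frac{\sqrt{p_j^\star}}{\mu_j}\ge\frac1\kappa\frac{\sqrt{p_k^\star}}{\mu_k}.$$
It is enough that each arm has one comparable companion, so means and revenue levels may still span many orders of magnitude. Every problem with $K_0\ge2$ is $\kappa$-balanced for some finite $\kappa$.

**Corollary 2** (Local minimax optimality). *On a $\kappa$-balanced problem, for every $T\ge1$,*
$$c\,\kappa^{-3}\Psi_T-B\ \le\ \inf_\pi\sup_{x\in\mathcal P}\mathcal V_T^\pi(x)\ \le\ \sup_{x\in\mathcal P}\mathcal V_T^{\mathrm{MPOC}}(x)\ \le\ C(\Psi_T+B).$$

**Corollary 3** (Minimax rate). *There is a universal $c_0>0$ with the following property. Let $K\ge2$, $0<m\le1/3$, $0\le\rho\le c_0$ and $T\ge K/(c_0m)^2$. Over problems with means in $[m,1]$ and $\rho_\lambda\ge\rho$, the minimax violation is*
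$$\Theta\Big(\frac K{m\rho}\wedge\sqrt{KT}\Big).$$
*MPOC attains this rate without knowing $m$, $\rho$ or $T$.*

Some balance condition is necessary. Theorem 2 is false with $\Psi_T$ in place of $\Psi_T^-$: if $K_0=1$, always pulling the constrained arm gives zero violation. The next result shows that $\Psi_T^-$ cannot replace $\Psi_T$ in Theorem 1 either, whatever the algorithm.

**Theorem 3** (Cost of a dominant arm). *For every $M>0$ there is $\lambda\in(0,1)^2$ such that, for all large enough $T$, every policy has $\mathcal V_T>M(\Psi_T^-+B)$ on some feasible two-armed Gaussian problem with revenue levels $\lambda$.*

These three statements are proved in Appendices B.3 and B.4.

## 4 EXAMPLES

**One small contract** Take three arms with means in $[1/2,1]$ and $\rho_\lambda\ge1/4$, and let $\lambda_3\to0$. The bound (1) grows at least as $\lambda_3^{-1/2}$. By Corollary 1, the violation of MPOC stays below a universal constant.

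**No spare probability** Take $n$ arms with mean $1$ and share $1/(2n)$, and two arms with mean $1/n$ and share $1/4$. Then $\rho_\lambda=0$, and the guarantee of SPOC is of order $\sqrt{nT\log T}$.

For $u\in[1/n,1)$ we have $\rho(u)=1/2$, so these levels contribute at most $2n$ to $\Psi_T$. The lower levels satisfy
$$\int_0^{1/n}S\le\sqrt{\frac{2+\log n}{2n}}+\sqrt2\le3 .$$
Since $B=\mathcal O(n)$, MPOC has $\mathcal V_T=\mathcal O(n+\sqrt T)$. It protects the $n$ valuable arms with probability taken from the two cheap ones. This gain is visible in Theorem 1 but not in Corollary 1.

## CONCLUSION

Setting all confidence levels through one price removes the smallest revenue level and the logarithmic factors from the known violation bounds. On balanced problems, the resulting bound is locally minimax optimal for all gaps and horizons, up to the additive term $B$.

We have not optimized the constants, and we do not claim that $B$ is optimal. Like SPOC, MPOC comes without a problem-independent regret bound. When one arm dominates, Theorem 3 shows that performance must be traded between problems with different gaps. Describing this trade-off exactly remains open.

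## A TECHNICAL LEMMAS

Lemmas 1–3 serve the upper bounds, and Lemmas 4–5 the lower bounds. For $k\in\mathcal K$, let
$$\xi_{k,n}=\sqrt n(\bar\mu_{k,n}-\mu_k),\qquad G_{k,n}=3+|\xi_{k,n}|\,e^{\xi_{k,n}^2/8}.$$
We have $\mathbb P(\pm\xi_{k,n}>s)\le e^{-s^2/2}$ for $s\ge0$. Since $3/8<1/2$, it follows that $\mathbb E[G_{k,n}^3]\le C$ for all $k$ and $n$. We drop indices when they are clear.

**Lemma 1** (The index). *Let $I=I_{k,n}(\theta)$, $\eta=\theta\vee n^{-1/2}$ and $z=\sqrt{8\log_+(\mu_k/\eta)}$.*

1. *$I$ is continuous and nondecreasing in $\theta$, and $\eta\le I\le\eta\vee\bar\mu_{k,n}$.*
2. *$(\mu_k-I)_+\le(z+|\xi|)/\sqrt n$.*
3. *If $\eta\le\mu_k$, then $(I-\mu_k)_+\le(\xi-z)_+/\sqrt n$.*

*Proof.* If $\bar\mu\le\eta$, then $I=\eta$. Otherwise the constraint in (2) is tight, $I\in(\eta,\bar\mu)$, and $Ie^{-n(\bar\mu-I)^2/8}=\eta$. As a function of $I$, the left side is a continuous increasing bijection of $(0,\bar\mu]$ onto itself. This proves item 1.

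If $I<\mu_k$, then $\bar\mu\le I+\sqrt{8\log(I/\eta)/n}\le I+z/\sqrt n$, which gives item 2. If $I>\mu_k\ge\eta$, the constraint is tight, so $\bar\mu\ge I+z/\sqrt n$. This gives item 3. ∎

In Lemma 2 and Appendix B.1, $\sum_t$ ranges over $K_0<t\le T$. For such a round and $k\in\mathcal K$, with $n=N_k(t-1)$, define
$$a_{k,t}=\frac{q_{k,t}G_{k,n}}{\sqrt n},\qquad\beta_{k,t}=q_{k,t}\big(I_{k,n}(0)-\mu_k\big)_+,\qquad J_{k,t}=\mathbb I\big(I_{k,n}(0)<\mu_k/2\big).$$
Item 1 of Lemma 1 gives $(I_{k,n}(0)-\mu_k)_+\le(1\vee|\xi|)/\sqrt n$ and $q_{k,t}\le\lambda_k/I_{k,n}(0)$. Hence
$$\beta_{k,t}\le a_{k,t},\qquad\text{and}\qquad J_{k,t}=0\ \Longrightarrow\ q_{k,t}\le2p_k^\star.\tag{5}$$

**Lemma 2** (Sums for one arm). *For $k\in\mathcal K$ and $\varepsilon,r>0$:*

1. *$\mathbb E\sum_t(a_{k,t}-\varepsilon q_{k,t})_+\le C/\varepsilon$.*
2. *$\mathbb E\sum_t(1-J_{k,t})(a_{k,t}-r)_+\le Cp_k^\star/r$.*
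3. *$\mathbb E\sum_t(\beta_{k,t}+J_{k,t}a_{k,t})\le C/\mu_k$ and $\mathbb E\sum_tJ_{k,t}q_{k,t}\le C/\mu_k^2$.*

*Proof.* Let $f_n\ge0$ be a function of the first $n$ rewards of arm $k$. Then $f_{N_k(t-1)}$ is determined by $\mathcal H_{t-1}$, and $q_{k,t}\le\mathbb P(A_t=k\mid\mathcal H_{t-1})$. Each value of $N_k(t-1)$ occurs at most once among the rounds with $A_t=k$. Therefore
$$\mathbb E\sum_tq_{k,t}f_{N_k(t-1)}\le\mathbb E\sum_t\mathbb I(A_t=k)f_{N_k(t-1)}\le\sum_{n\ge1}\mathbb Ef_n.\tag{6}$$

*Items 1 and 2.* Let $Z\ge0$ have tail $\mathbb P(Z>s)=1\wedge2e^{-s^2/2}$. Every $G_{k,n}$ is stochastically dominated by $\bar G=3+Ze^{Z^2/8}$. Thus
$$\sum_n\mathbb E\Big(\frac{G_{k,n}}{\sqrt n}-\varepsilon\Big)_+\le\mathbb E\int_0^\infty\Big(\frac{\bar G}{\sqrt s}-\varepsilon\Big)_+ds=\frac{\mathbb E\bar G^2}\varepsilon .$$
With (6), this proves item 1. Item 2 follows from item 1 with $\varepsilon=r/(2p_k^\star)$ and from (5).

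*Item 3.* Put $y=\mu_k\sqrt n$, $I=I_{k,n}(0)$ and $J=\mathbb I(I<\mu_k/2)$. If $y<1$, then $J=0$ and $\mathbb E(I-\mu_k)_+\le C/\sqrt n$. If $y\ge1$, Lemma 1 applies with $z=\sqrt{8\log y}$ and gives
$$\sqrt n\,\mathbb E(I-\mu_k)_+\le\int_z^\infty e^{-s^2/2}ds\le2y^{-4}.$$
It also shows that $J=1$ implies $y/2<z+|\xi|\le G\sqrt{\log(ey)}$. Hence $J\le(2G\sqrt{\log(ey)}/y)^i$ for $i=2,3$. Using $\mathbb EG^3\le C$, we obtain for all $n$
$$\mathbb E\Big[(I-\mu_k)_++\frac{JG}{\sqrt n}\Big]\le C\,\frac{1\wedge y^{-3/2}}{\sqrt n},\qquad\mathbb EJ\le C\,(1\wedge y^{-5/2}).$$
Both right sides are nonincreasing in $n$. Their integrals over $n\in(0,\infty)$ are $6C/\mu_k$ and $5C/\mu_k^2$. We conclude with (6). ∎

For $u>0$, define
$$X_t(u)=\sum_{k\in\mathcal K(u)}\frac{\sqrt{L_k(u)}}{\mu_k}\,a_{k,t}.$$
This function is nonincreasing in $u$, whereas $\rho(u)$ is nondecreasing.

**Lemma 3** (Violation in one round). *For $t>K_0$, the quantity $v_t=\sum_k\mu_k(p_k^\star-p_{k,t})_+$ satisfies, on every trajectory,*
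$$v_t\le\sum_{k\in\mathcal K}\beta_{k,t}+4\int_0^\infty X_t(u)\,\mathbb I\big(X_t(u)\ge\rho(u)/2\big)\,du .$$

*Proof.* Drop the index $t$, and write $n_k=N_k(t-1)$ and $I_k=I_{k,n_k}(\theta)$. The deficit and the surplus of arm $k\in\mathcal K$ are
$$d_k=(p_k^\star-q_k)_+=\frac{q_k(I_k-\mu_k)_+}{\mu_k},\qquad e_k=(q_k-p_k^\star)_+=\frac{q_k(\mu_k-I_k)_+}{\mu_k}.\tag{7}$$
We have $v\le\sum_k\mu_kd_k$. If $\theta=0$, this sum equals $\sum_k\beta_k$ and we are done. Assume $\theta>0$.

A surplus requires $\mu_k>I_k\ge\theta$. In that case, Lemma 1 and $z\le3\sqrt{L_k(\theta)}$ give $e_k\le a_k\sqrt{L_k(\theta)}/\mu_k$. By (3),
$$X(\theta)\ge\sum_ke_k=\rho_\lambda+\sum_kd_k.\tag{8}$$
We bound $\sum_k\mu_kd_k$ by splitting the arms into three groups.

- The arms with $\mu_k\le\theta$ contribute at most $\theta\sum_kd_k\le\theta X(\theta)$, by (8).
- If $\mu_k>\theta$ and $\theta\le n_k^{-1/2}$, then $I_k=I_{k,n_k}(0)$, so $\mu_kd_k=\beta_k$.
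- If $\mu_k>\theta>n_k^{-1/2}$, then $z^2=8\log(\mu_k/\theta)$, and so $(\xi-z)_+\le|\xi|e^{(\xi^2-z^2)/8}\le G\theta/\mu_k$. Lemma 1 gives $\mu_kd_k\le\theta a_k/\mu_k$. These arms contribute at most $\theta X(\theta)$.

Hence $v\le\sum_k\beta_k+2\theta X(\theta)$.

Finally, if $\mu_k\le\theta/2$, then $q_k\le\lambda_k/\theta\le p_k^\star/2$, so $d_k\ge p_k^\star/2$. Thus (8) gives $X(\theta)\ge\rho(\theta/2)/2$. By monotonicity, $X(u)\ge X(\theta)\ge\rho(u)/2$ for all $u\le\theta/2$. The integral in the statement is therefore at least $\theta X(\theta)/2$. ∎

The next lemma is standard; see Garivier et al. (2019).

**Lemma 4** (Change of measure). *Let $\mathbb P,\mathbb P'$ be the laws of $\mathcal H_\tau$ under one policy, on unit-variance Gaussian bandits with means $\mu,\mu'$. Then*
$$\mathrm{KL}(\mathbb P,\mathbb P')=\tfrac12\sum_k\mathbb E[N_k(\tau)](\mu_k-\mu_k')^2.$$
*Moreover, $\mathbb P(E)\ge1/2$ implies $\mathbb P'(E)\ge\frac14e^{-2\mathrm{KL}(\mathbb P,\mathbb P')}$.*

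*Proof.* The identity is the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1). The inequality follows from data processing, which gives $\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(E)\log(1/\mathbb P'(E))-\log2$. ∎

**Lemma 5** (The uniform prior). *Let $x$ be uniform on $\mathcal P$, and let $j\ne k$ belong to $\mathcal K$. The set*
$$\mathcal P_{jk}=\{x\in\mathcal P:\ |x_i-p_i^\star|\le p_i^\star/4\ \text{ for }i=j,k\}$$
*has probability at least $1/4$.*

*Proof.* If $K_0=2$, then $x_j-p_j^\star=p_k^\star-x_k$ is uniform on the centered interval of length $p_j^\star\wedge p_k^\star$. The probability is then $1/2$.

Otherwise, $(x_j-p_j^\star,x_k-p_k^\star)$ has density proportional to $g(s+s')$ on the rectangle $Q=[-p_j^\star/2,p_j^\star/2]\times[-p_k^\star/2,p_k^\star/2]$. Here $g$ is the density of a sum of $K_0-2$ independent centered uniform variables. It is even and log-concave, hence nonincreasing on $[0,\infty)$. Therefore
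$$\int_{Q/2}g(s+s')\,ds\,ds'=\frac14\int_Qg\Big(\frac{s+s'}2\Big)ds\,ds'\ge\frac14\int_Qg(s+s')\,ds\,ds' .\qquad∎$$

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Theorem 1

The initialization contributes at most $(K_0\wedge T)\Lambda$ to $\mathcal V_T$. This is at most $B$, and also at most $\Lambda\sqrt{K_0T}$.

**Problem-dependent violation** Fix $u$ with $S(u)>0$, and let $r>0$. The numbers $r_k=r\sqrt{p_k^\star}/S(u)$ satisfy $\sum_{k\in\mathcal K(u)}r_k\sqrt{L_k(u)}/\mu_k=r$. Hence
$$(X_t(u)-r)_+\le\sum_{k\in\mathcal K(u)}\frac{\sqrt{L_k(u)}}{\mu_k}\Big[(1-J_{k,t})(a_{k,t}-r_k)_++J_{k,t}a_{k,t}\Big].$$
By Lemma 2, and since $\sqrt{L_k}\le L_k$,
$$\mathbb E\sum_t(X_t(u)-r)_+\le C\sum_{k\in\mathcal K(u)}\frac{\sqrt{L_k(u)}}{\mu_k}\Big[\frac{\sqrt{p_k^\star}\,S(u)}r+\frac1{\mu_k}\Big]\le C\Big[\frac{S(u)^2}r+b(u)\Big].\tag{9}$$

Let $Y_t(u)$ be the integrand in Lemma 3. We bound it in two ways. If $\rho(u)>0$, then $Y_t(u)\le2(X_t(u)-r)_+$ with $r=\rho(u)/4$. In all cases, $Y_t(u)\le r+(X_t(u)-r)_+$, where we take $r=S(u)/\sqrt T$. Applying (9) to each bound gives
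$$\mathbb E\sum_tY_t(u)\le C\Big[\frac{S(u)^2}{\rho(u)}\wedge S(u)\sqrt T\Big]+Cb(u).$$
This also holds when $S(u)=0$, since then $X_t(u)=0$.

We integrate over $u$ using (4), and bound the terms $\beta_{k,t}$ by item 3 of Lemma 2. Lemma 3 then gives $\mathcal V_T\le C(\Psi_T+B)$.

**Problem-independent violation** We have $\int X_t\le\sqrt2\sum_ka_{k,t}$. Lemma 3 and (5) thus give $v_t\le7\sum_ka_{k,t}$. Since $\sum_kq_{k,t}\le1$, item 1 of Lemma 2 yields
$$\mathbb E\sum_t\sum_{k\in\mathcal K}a_{k,t}\le\varepsilon T+CK_0/\varepsilon .$$
We conclude by taking $\varepsilon=\sqrt{K_0/T}$.

**Excess regret** For $t>K_0$,
$$(p_{k,t}-p_k^\star)_+\le(q_{k,t}-p_k^\star)_++p_{k,t}\,\mathbb I(k_t=k).$$

The first term vanishes outside $\mathcal K$. Fix $k\in\mathcal K$, and put $n_\star=p_k^\star T$ and $\ell=\log(e+\mu_k^2n_\star)=\log(e+\lambda_k\mu_kT)$. At any price, the number $z$ of Lemma 1 satisfies
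$$z\le2\sqrt{\log_+(\mu_k^2n)}\le2\sqrt\ell+2\sqrt{n/n_\star}.$$
By (7), Lemma 1 and (5),
$$(q_{k,t}-p_k^\star)_+\le J_{k,t}q_{k,t}+\frac{\sqrt\ell}{\mu_k}(1-J_{k,t})a_{k,t}+\frac{4p_k^\star}{\mu_k\sqrt{n_\star}} .$$
Item 2 of Lemma 2 with $r=\sqrt{p_k^\star/T}$ gives $\mathbb E\sum_t(1-J_{k,t})a_{k,t}\le rT+Cp_k^\star/r\le C\sqrt{n_\star}$. Together with item 3, this yields
$$\mathbb E\sum_t(q_{k,t}-p_k^\star)_+\le C\Big(\frac{\sqrt{n_\star\ell}}{\mu_k}+\frac1{\mu_k^2}\Big).$$

For the second term, let $\Delta_k>0$ and $n_0=24\log(T)/\Delta_k^2$. As in (6), the rounds with $N_k(t-1)\le n_0$ contribute at most $n_0+1$ in expectation.

In any other round, $k_t=k$ requires a deviation of at least $\sqrt{6\log(t)/n}$ at some sample size $n\le t$, either upward for arm $k$ or downward for a fixed optimal arm. This has probability at most $2t^{-2}$, so these rounds contribute at most $\pi^2/3$. Adding the initial pull gives at most $n_0+6$. The same total is trivially at most $T$. ∎

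### B.2 Proof of Theorem 2

If $K_0=1$, then $\Psi_T^-=0$ and there is nothing to prove. Assume $K_0\ge2$. The quantities $\mu_k,p_k^\star,w_k,\rho(u)$ refer to the center $(\lambda,\mu)$. For $x\in\mathcal P$ and an integer $1\le\tau\le T$, define
$$U_k^\tau(x)=\mathbb E_x\sum_{t=1}^\tau(x_k-p_{k,t})_+,\qquad O_k^\tau(x)=\mathbb E_x\sum_{t=1}^\tau(p_{k,t}-x_k)_+ .$$
A bar denotes the average over $x$ uniform on $\mathcal P$. The same prior serves all levels, which allows us to integrate the resulting bounds.

**Decomposition into levels** Let $\gamma_k(u)=\sqrt{\mu_k/u}$, so that $\int_0^{\mu_k}\gamma_k=2\mu_k$. Since $\lambda_k/x_k\ge2\mu_k/3$,
$$\sup_{x\in\mathcal P}\mathcal V_T(x)\ge\frac13\int_0^\infty F(u)\,du,\qquad F(u)=\sum_{k\in\mathcal K(u)}\gamma_k(u)\bar U_k^T .\tag{10}$$
Fix $u$ and $\tau$, and omit the argument $u$ from $\gamma_k,L_k,w_k,S,S^-$ and $b$. Sampling probabilities sum to one, so
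$$\sum_{k\in\mathcal K(u)}\big(O_k^\tau(x)-U_k^\tau(x)\big)\le\tau\Big(\rho_\lambda+\sum_{k\in\mathcal K\setminus\mathcal K(u)}x_k\Big)\le\frac32\tau\rho(u).$$
As $\gamma_k\ge1$ on $\mathcal K(u)$, it follows that
$$\sum_{k\in\mathcal K(u)}\big(\bar O_k^\tau+\gamma_k\bar U_k^\tau\big)\le2F(u)+\frac32\tau\rho(u).\tag{11}$$

**One pair of arms** Call $i\in\mathcal K(u)$ *resolved* if $w_i\le p_i^\star\sqrt\tau$. Let $j\ne k$ be resolved, labeled so that $\mu_j\le\mu_k$. Put $w=w_j\wedge w_k$ and $\varepsilon=w/(9\sqrt\tau)$, so that $\varepsilon\le(p_j^\star\wedge p_k^\star)/9$.

For $x\in\mathcal P_{jk}$, obtain $x'$ by adding $\varepsilon$ to $x_k$ and subtracting $\varepsilon$ from $x_j$. Then $x'\in\mathcal P$. We claim that
$$O_j^\tau(x)+O_k^\tau(x)+\gamma_kU_k^\tau(x')\ge\varepsilon\tau/14.\tag{12}$$

This is clear if $O_i^\tau(x)\ge p_i^\star\tau/2$ for some $i\in\{j,k\}$. Otherwise, both arms satisfy $\mathbb E_xN_i(\tau)\le x_i\tau+O_i^\tau(x)\le2p_i^\star\tau$. Between $x$ and $x'$, the mean of arm $i$ changes by $\lambda_i\varepsilon/(x_ix_i')\le3\mu_i\varepsilon/p_i^\star$. By Lemma 4, the laws of $\mathcal H_\tau$ satisfy
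$$\mathrm{KL}(\mathbb P_x,\mathbb P_{x'})\le9\tau\varepsilon^2\sum_{i\in\{j,k\}}\frac{\mu_i^2}{p_i^\star}=\frac{w^2}9\sum_{i\in\{j,k\}}\frac{L_i}{w_i^2}\le\frac{L_j+L_k}9\le\frac{L_k}4 .$$
For $t\le\tau$, let $E_t=\{p_{k,t}\le x_k+\varepsilon/2\}$. If $\mathbb P_x(E_t)<1/2$, round $t$ contributes at least $\varepsilon/4$ to $O_k^\tau(x)$. Otherwise, Lemma 4 gives
$$\mathbb P_{x'}(E_t)\ge\tfrac14e^{-L_k/2}\ge\frac1{7\gamma_k},$$
and round $t$ contributes at least $\varepsilon/14$ to $\gamma_kU_k^\tau(x')$. This proves (12).

The translation $x\mapsto x'$ preserves volume in the affine hull of $\mathcal P$. Integrating (12) over $\mathcal P_{jk}$ and using Lemma 5, we get
$$\bar O_j^\tau+\bar O_k^\tau+\gamma_k\bar U_k^\tau\ge\frac{\sqrt\tau}{504}\,(w_j\wedge w_k).\tag{13}$$

**Summing over pairs** Sort the resolved arms by decreasing $w_i$. Pair the first with the second, the third with the fourth, and so on. The pair minima add up to at least half the sum of all resolved weights except the largest.

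An unresolved arm satisfies $w_i^2=p_i^\star L_i/\mu_i^2<w_iL_i/(\sqrt\tau\mu_i^2)$. The unresolved weights therefore add up to at most $b/\sqrt\tau$, and the pair minima add up to at least $(S^--b/\sqrt\tau)/2$.

The pairs are disjoint, so (11) and (13) give, with $c_1=1/2016$,
$$F(u)\ge c_1\sqrt\tau\,S^--\tau\rho(u)-b.\tag{14}$$

**Choice of $\tau$** Let $\psi^-(u)$ be the integrand of $\Psi_T^-$. We show that
$$F(u)\ge\frac{c_1^2}6\psi^-(u)-b(u)-S(u).\tag{15}$$
This is trivial if $S^-=0$. Otherwise, let $\tau_0=\big(c_1S^-/(2\rho(u))\big)^2\in(0,\infty]$.

If $\tau_0\ge1$, take $\tau=\lfloor T\wedge\tau_0\rfloor\ge(T\wedge\tau_0)/2$. Then (14) gives $F(u)\ge c_1\sqrt\tau S^-/2-b$, which implies (15). If $\tau_0<1$, then $\psi^-(u)\le2S^-/c_1$, so the right side of (15) is nonpositive.

By (4), we have $\int b\le2B$ and
$$\int S\le\sum_{k\in\mathcal K}\sqrt{2\lambda_k/\mu_k}\le\sum_{k\in\mathcal K}(\lambda_k+1/\mu_k)\le B.$$
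Substituting (15) into (10) proves the theorem with $c=c_1^2/18$. ∎

### B.3 Proofs of Corollaries 2 and 3

**Corollary 2, lower bound** Fix $u$ with $S(u)>0$. Let $k$ maximize $w_k(u)$, and let $j$ be its companion. Then $L_j(u/\kappa)\ge L_k(u)$, so both $w_j(u/\kappa)$ and $w_k(u/\kappa)$ are at least $w_k(u)/\kappa$. Hence $w_k(u)\le\kappa S^-(u/\kappa)$.

The function $S^-=\min_i\sum_{l\ne i}w_l$ is nonincreasing, so $S(u)\le(1+\kappa)S^-(u/\kappa)$. Since $\rho(u)\ge\rho(u/\kappa)$, a change of variable gives $\Psi_T\le\kappa(1+\kappa)^2\Psi_T^-$. We conclude with Theorem 2.

**Corollary 2, upper bound** Let a subscript $x$ denote the quantities of the problem $x\in\mathcal P$. Its means lie in $[2\mu_k/3,2\mu_k]$ and its shares lie in $[p_k^\star/2,3p_k^\star/2]$. Therefore
$$S_x(u)\le2S(u/2),\qquad\rho_x(u)\ge\rho(u/2)/2,\qquad B_x\le3B/2.$$
Thus $\Psi_{T,x}\le16\Psi_T$, and Theorem 1 applies. ∎

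**Corollary 3** Let $W=\frac K{m\rho}\wedge\sqrt{KT}$ and take $c_0\le1/2$. The assumptions give $K/m\le c_0W$. The upper bound follows from Corollary 1, because $B\le2K/m$.

For the lower bound, take $\mu_k=3m/2$ and $p_k^\star=(1-\rho)/K$ for all $k$. Every problem in $\mathcal P$ then has means in $[m,1]$ and gap $\rho$. For $u<\mu_1$, we have $\rho(u)=\rho$ and $S^-(u)\ge\sqrt{K/8}/\mu_1$. Hence $\Psi_T^-\ge W/12$, while $B\le K/m\le c_0W$. Theorem 2 gives the claim for $c_0$ small enough. ∎

### B.4 Proof of Theorem 3

Fix $0<\delta<\frac12\wedge\frac{e^{-12}}{40M}$, and put $s=\delta^4$, $\lambda=(1-s,\delta s)$ and $\varepsilon=\delta/\sqrt T$. Consider the unit-variance Gaussian problems with shares
$$x=(1-s+\varepsilon,\ s-\varepsilon),\qquad x'=(1-s-T^{-1/2},\ s).$$
Their feasibility gaps are $0$ and $T^{-1/2}$. Both mean vectors tend to $(1,\delta)$ as $T\to\infty$, so $B=\mathcal O(1)$ for both. Here and below, implicit constants and thresholds on $T$ depend only on $\delta$ and $M$.

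With two arms we have $S^-\le w_2$, so (4) gives
$$\Psi_{T,x}^-\le\sqrt{2sT}=\sqrt2\,\delta^2\sqrt T,\qquad\Psi_{T,x'}^-\le\frac{2s}\delta\sqrt T=2\delta^3\sqrt T .$$
Suppose that a policy satisfies $\mathcal V_T\le M(\Psi_T^-+B)$ on both problems. For large $T$, arm 1 has mean at least $1/2$ under $x$. Arm 2 has mean $\delta$ under $x'$. In the notation of Appendix B.2, it follows that
$$U_1^T(x)+U_2^T(x')\le5M\delta^2\sqrt T+\mathcal O(1).\tag{16}$$

In particular, $\mathbb E_xN_2(T)\le x_2T+U_1^T(x)\le2sT$ for large $T$. Also for large $T$, the means of arm 1 differ by at most $2/\sqrt T$, and those of arm 2 by at most $2/\sqrt{sT}$. Lemma 4 gives $\mathrm{KL}(\mathbb P_x,\mathbb P_{x'})\le2+4=6$.

Let $E_t=\{p_{2,t}\le s-\varepsilon/2\}$. Outside $E_t$, we have $p_{1,t}<x_1-\varepsilon/2$. So if $\mathbb P_x(E_t)<1/2$, round $t$ contributes at least $\varepsilon/4$ to $U_1^T(x)$. Otherwise $\mathbb P_{x'}(E_t)\ge e^{-12}/4$, and round $t$ contributes at least $e^{-12}\varepsilon/8$ to $U_2^T(x')$.

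The left side of (16) is therefore at least $e^{-12}\delta\sqrt T/8$. By the choice of $\delta$, this contradicts (16) for large $T$. ∎
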